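# Heterogeneous nearest-neighbor control gives a two-integrator platoon size-independent poles and H-infinity norm close to one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant-spacing platoons of identical vehicles that measure only the gaps to their immediate neighbors. The vehicle model is rational, has two integrators and is otherwise stable. If all vehicles share one controller up to scalar weights, a size-independent spectral gap is known to force exponential growth of the $\mathcal H_\infty$ norm. We show that this trade-off disappears when the controller dynamics may vary along the platoon. For every $\varepsilon>0$ we construct linear controllers, with orders and coefficients bounded independently of the platoon length, that keep all closed-loop poles in one fixed finite set of the open left half-plane. The gain from the leader to every follower is at most $1+\varepsilon$, and disturbance gains grow at most polynomially. Lightly damped controller zeros are indispensable for this. If the zeros of the front couplings near the origin must have damping ratio at least $\zeta$, then the best growth exponent of the norm, for bounded controllers with a size-independent margin, is exactly $\min\{\frac12,\frac2\pi\arcsin\zeta\}$. The designs assume an exact model, and each vehicle must know its place in the platoon.

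## I. Introduction

A platoon that works without communication has to be controlled from onboard distance measurements. Two properties are then desirable for any number $N$ of vehicles. The closed-loop poles should stay away from the imaginary axis, and the motion of the leader should not be amplified on its way to the tail.

With constant spacing and two integrators, identical predecessor-following controllers amplify exponentially [1]. Symmetric bidirectional control loses its stability margin as $N$ grows. Mistuning slows this loss [2], and a fixed asymmetry stops it [3]. However, the fixed asymmetry brings back the exponential growth, called *harmonic instability* in [4]. Herman, Martinec, Hurák and Šebek [5] proved that, for any common controller and any weights, a uniform bound on the Fiedler eigenvalue causes harmonic instability; see also [6]. They concluded that the eigenvalues and the $\mathcal H_\infty$ norm have to be traded against each other.

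Later designs obtain part of what is wanted. Asymmetry in the velocity coupling alone gives linear disturbance scaling [7], and gap errors caused by the leader can be kept bounded [8], [9]. None of these results provides a size-independent margin. Pates [10] reached the norm $1+\varepsilon$ with heterogeneous predecessor following. In his design each loop is slower than the previous one by a fixed factor, so the margin is exponentially small. Serial consensus [11], [12] combines fixed poles with bounded transients on a directed string, but it needs information from vehicles two places ahead. The lower bounds of [13] cover heterogeneous strings, but they are stated in terms of the settling response and not the poles.

Two questions remain. Is the trade-off of [5] a law of nearest-neighbor interaction? If it is not, which property of the controllers decides how much amplification a uniform margin costs?

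We answer both for vehicles with two integrators and otherwise stable dynamics, and for controllers with bounded orders and coefficients. Theorem 1 gives poles that do not depend on $N$ together with the norm $1+\varepsilon$. This is the best possible, because the norm exceeds one already for a single follower. Theorem 2 gives the exact growth exponent as a function of the damping of the controller zeros.

Section II introduces the model and reduces the design to a problem about polynomials. Section III constructs the controllers, and Section IV treats the damping. Section V discusses special cases and limitations. The technical proofs are in the appendices.

## II. Preliminaries and model

The leader has index $0$ and moves independently. The followers have indices $1,\dots,N$. After the constant reference distances are subtracted, $y_i$ is the position of vehicle $i$ and $e_i=y_{i-1}-y_i$ is its spacing error. We put $e_{N+1}=0$.

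*Notation.* We write $\jmath=\sqrt{-1}$ and $h=1-z$. Polynomials are real. For a polynomial or power series $P(z)$, $\|P\|_1$ is the sum of the moduli of the coefficients and $\|P\|_\infty$ is the maximum modulus on $|z|=1$. For functions of $s$, $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm. Positive constants $c,C$ may change from line to line and never depend on $N$ or on a running index.

If $P(1)=1$, the *lag* of $P$ is $\ell(P)=P'(1)$. Lags add under multiplication, and
$$[P]:=P\cdot(1+\ell(P)h)\equiv1\pmod{h^2}.$$

### A. System model

Each follower obeys $y_i=G(s)(u_i+d_i)$, where $d_i$ is a disturbance and
$$G(s)=\frac{b(s)}{s^2a(s)}\ \text{ is strictly proper},\qquad a\text{ is monic and Hurwitz},\qquad b(0)\ne0.\tag{1}$$
The polynomials $a,b$ are coprime, and $b$ may have zeros in the right half-plane.

The controller of vehicle $i$ is a linear time-invariant state-space system with inputs $e_i,e_{i+1}$ and output $u_i$. If $p_i$ is its characteristic polynomial, then
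$$p_i(s)u_i=f_i(s)e_i+\tilde f_i(s)e_{i+1}.$$
We call $f_i$ the *front numerator*. Let $T_i$ be the transfer function from $y_0$ to $y_i$, and put $\gamma_N=\max_{1\le i\le N}\|T_i\|_\infty$.

**Definition 1.** A *design* specifies the controllers for every $N$. It is *bounded* if their orders and all entries of their state-space matrices are bounded independently of $i$ and $N$. It has a *uniform margin* if, for some $\sigma>0$ and all $N$, every eigenvalue of the closed-loop state matrix satisfies $\operatorname{Re}s\le-\sigma$.

Controller states and cancelled modes count in this definition. The next lemma extends the product form of [5].

**Lemma 1.** *For a bounded design with a uniform margin:*

a) *$T_N=b^Nf_1\cdots f_N/\chi$, where the closed-loop characteristic polynomial $\chi$ has degree at most $CN$;*

b) *$T_i(0)=1$ and $T_i'(0)=0$;*

c) *there is $\omega_1\ge1$, independent of $N$, such that $|T_N(\jmath\omega)|\le2^{-N}$ for $\omega\ge\omega_1$.*

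*Proof.* The equations $s^2ap_iy_i=b(f_ie_i+\tilde f_ie_{i+1})$ form a tridiagonal system with determinant $\chi$, and Cramer's rule gives a). The differences $y_i-y_0$ solve the same system with right-hand sides $-s^2ap_iy_0$. Since $\chi(0)\neq0$, b) follows.

Choose $\omega_1$ so that $Gf_i/p_i$ and $G\tilde f_i/p_i$ have modulus at most $1/6$ for $\omega\ge\omega_1$. At these frequencies $|T_i|\le(|T_{i-1}|+|T_{i+1}|)/4$, with the last term absent for $i=N$. Backward induction gives $|T_i|\le|T_{i-1}|/2$. ∎

We also use the complementary sensitivity integral [14], [1]. A stable, strictly proper rational function $T$ with $T(0)=1$ and $T'(0)=0$ satisfies
$$\int_0^\infty\ln|T(\jmath\omega)|\,\frac{d\omega}{\omega^2}\ge0.\tag{2}$$
In particular, $\|T_i\|_\infty>1$ for every follower.

### B. Reduction to polynomials

If $b$ is Hurwitz, let $\varphi=(1+s)^{-m}$, where $m$ is the relative degree of $G$. Otherwise let
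$$\varphi=\frac{b(s)}{b(0)(1+t_0s)^{\deg a+2}}$$
with $t_0$ large. In both cases $\varphi$ is stable and strictly proper, $\varphi(0)=1$, $\varphi'(0)\ne0$, and $|\varphi(\jmath\omega)|<1$ for $\omega\ne0$. Hence the only zero of $1-\varphi$ in the closed right half-plane is a simple zero at the origin, and
$$R=\frac{\varphi}{(1-\varphi)^2G}$$
is proper and stable. With $z=\varphi(s)$ we have $GR=z/h^2$. In the language of [15], $R$ makes the wave transfer function equal to $\varphi$.

Let $\Lambda$ consist of the poles of $\varphi$ and $R$ and the zeros of $a$. This finite set lies in the open left half-plane and depends only on $G$.

**Definition 2.** A *chain* is a sequence of polynomials $F_i,B_i,\Delta_i$ in $z$, for $i\ge1$, of uniformly bounded degree. We put $\Delta_0=1$ and require:

1. $F_i(0)=B_i(0)=0$ and $F_i(1)=\Delta_i(1)=1$;
2. $Y_i:=F_1\cdots F_i\Delta_i\equiv1\pmod{h^2}$;
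3. $\Delta_i$ divides $\Delta_{i-1}+B_iF_{i+1}\Delta_{i+1}$;
4. $\|\Delta_i\|_1\le C|\Delta_i(0)|$ and $(\|F_i\|_1+\|B_i\|_1)|\Delta_i(0)|\le C|\Delta_{i-1}(0)|$.

The chain is *tame* if $\|\Delta_i\|_1$, $\|F_k\cdots F_i\|_\infty$ and $\|B_k\cdots B_i\|_\infty$ are at most $Ci^C$ for all $k\le i$.

**Lemma 2.** *Every chain yields a bounded design whose closed-loop eigenvalues lie in $\Lambda$ and for which $T_i=Y_i(\varphi)$. The controller of vehicle $i$ depends on $N$ only through whether $i=N$. If the chain is tame, the $\mathcal H_\infty$ norm from $(d_1,\dots,d_N)$ to $(y_1,\dots,y_N)$ is at most $CN^C$.*

The proof is in Appendix A. The polynomials $F_i$ and $B_i$ become the front and rear couplings, and the last vehicle terminates the platoon without reflection. Matched terminations appear in [15] and, through a triangular factorization that is independent of the length, in [10, Lem. 1].

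## III. Bounded norm with size-independent poles

**Theorem 1.** *Let $G$ satisfy (1). For every $\varepsilon>0$ there is a bounded design such that, for all $N$:*

a) *every closed-loop eigenvalue lies in $\Lambda$;*

b) *$\gamma_N\le1+\varepsilon$, and if $b$ is Hurwitz, the peak-to-peak gain of every $T_i$ is also at most $1+\varepsilon$;*

c) *the $\mathcal H_\infty$ norm from the disturbances to the positions is at most $CN^C$.*

*The controller of vehicle $i$ depends on $N$ only through whether $i=N$. The bounds on the controllers and the constant $C$ depend on $G$ and $\varepsilon$.*

The idea is as follows. If $\Delta_i$ is linear, then $Y_i=F_1\cdots F_i\,(1+\tau h)$, where $\tau$ is the accumulated lag. The growing lead factor $1+\tau h$ is what amplifies. A factor $1/(1+\tau h)$ would cancel it, but that would be a slow pole. We therefore imitate this pole by many zeros and distribute them along the platoon.

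A *notch* is a polynomial
$$Q(z)=\frac{(z-\xi)(z-\bar\xi)}{|1-\xi|^2},\qquad|\xi|\ge1,\quad\xi\ne1.$$
Its *frequency* is $r=|1-\xi|$. Since $\ell(Q)=2\operatorname{Re}\frac1{1-\xi}$, direct calculation gives, for real $u$,
$$\ell(Q)\le1,\quad|\ell(Q)|\le\frac2r,\quad\|Q\|_1\le\frac{(1+|\xi|)^2}{r^2}\le4Q(0),\quad Q(1+u)\ge1+\ell(Q)u.\tag{3}$$

A notch of low frequency has coefficients of order $r^{-2}$, so it cannot simply be inserted into one bounded controller. The next lemma, proved in Appendix B, shows that $O(\ln(1/r))$ vehicles can build it up together.

**Lemma 3.** *Let $0<\theta\le1/3$. Let $P_n=P_0Q_1\cdots Q_n$ for $n\geq 0$, where $P_0(1)=1$ and $Q_n$ is a notch of frequency $r_n$. Suppose that $m_n=\ell(P_n)$ satisfies*
$$m_n\ge8/\theta,\qquad m_nr_{n+1}\ge8\qquad(n\ge0).\tag{4}$$
*Put*
$$W_n=1+\theta n+\sum_{k\le n,\ r_k<\theta}\ln(1/r_k).$$

a) *There is a chain in which every $Y_i$ is a convex combination of polynomials $[ZP_n]$ with*
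$$n\le\lceil1/\theta\rceil i,\qquad Z(1)=\|Z\|_\infty=1,\qquad0\le\ell(Z)\le\deg Z\le C_0W_{n+1}.$$
*The constant $C_0$ is absolute.*

b) *If $m_n\ge cn$ and $\|P_n/P_k\|_\infty\le Cn^C$ for all $k<n$, this chain is tame.*

c) *For each $N$ the chain can be altered so that every nonreal zero of $Y_N$ is a zero of some $P_n$. Statement a) still holds for $i\le N$, and the bounds in Definition 2 are uniform in $N$.*

Every partial product $P_n$ may affect some vehicle, so the order of the notches matters. The following dyadic ordering is related to the ordering of parameters in Chebyshev iteration [16] and to the factorizations with nonnegative coefficients in [17]. The proof is in Appendix C.

**Lemma 4.** *Let $Q$ be a notch with $\xi=-1$ or $|\xi|\ge2$, and let $L$ be a power of two. Then $Q(z^L)$ is a product of $L$ notches that can be ordered so that:*

a) *every initial product of fewer than $L$ factors has nonnegative coefficients and lag at most $2L$;*

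b) *every product of consecutive factors has $\|\cdot\|_1\le25L^6$;*

c) *all frequencies are at least $1/(2L)$, and $\sum_{r<\theta}\ln(1/r)\le2L\theta\ln(e/\theta)$ for $0<\theta\le1$.*

*Proof of Theorem 1.* Let $\delta=\min\{\varepsilon/110,1/100\}$, and fix an integer $d$ with $e^{-\delta^3d/2}\le\delta^3$. We will choose, in this order, a small $\eta\in(0,\frac12)$, a small $\theta$ and a large $x_0$. Put $x_k=x_0(1-\eta)^{-k}$. Let $L_k$ and $l_k$ be the powers of two in $(\delta x_k/2,\delta x_k]$ and $(\delta^3x_k/2,\delta^3x_k]$, respectively.

*Step 1: imitation of a slow pole.* The series $H_k=1/(1+x_kh)$ is the generating function of a geometric random variable $X$ with mean $x_k$. It satisfies the classical identity
$$H_k=H_{k-1}(1-\eta+\eta H_k).\tag{5}$$
Let $U_k$ be the generating polynomial of $X'=2l_k\min\{d,\lfloor X/(2l_k)\rfloor\}$. The coefficients of $(U_k-H_k)/h$ are the differences of the two distribution functions. Since $X'\le X$,
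$$\Big\|\frac{U_k-H_k}h\Big\|_1=\mathbb E(X-X')\le2l_k+x_k\Big(\frac{x_k}{1+x_k}\Big)^{2l_kd}\le3\delta^3x_k.$$
Put $S_k=1-\eta+\eta U_k$ and $V_k=U_0S_1\cdots S_k$. By (5),
$$V_k-H_k=(V_{k-1}-H_{k-1})S_k+\eta H_{k-1}(U_k-H_k).$$
As $\eta x_k=x_k-x_{k-1}$, induction gives
$$\|(V_k-H_k)/h\|_1\le3\delta^3x_k.\tag{6}$$

We smooth $V_k$ by a double moving average:
$$A_k=\Big(\frac{1-z^{L_k}}{L_kh}\Big)^2,\qquad M_k=A_kV_k.$$
Here $\|A_k\|_1=\|V_k\|_1=1$, $\ell(A_k)=L_k-1$, $\|hA_k\|_1\le2/L_k$ and $\|h^2A_k\|_1\le4/L_k^2$. Moreover,
$$M_k(1+x_kh)=A_k+\frac{V_k-H_k}h\,(h+x_kh^2)A_k.$$
Together with (6), this yields
$$\|M_k(1+x_kh)\|_1\le1+49\delta,\qquad\text{and hence}\qquad\|hM_k\|_1\le3/x_k.\tag{7}$$

*Step 2: factorization into notches.* As a polynomial in $v=z^{l_k}$, $S_k$ is even, has degree at most $2d$ and is positive on the real axis. Its zeros satisfy $|v|^{2d}\ge(1-\eta)/\eta$. It is therefore a product of at most $d$ notches in $v$. These tend to $1$ coefficientwise as $\eta\to0$, uniformly in $k$ and $x_0$. Fix $\eta$ so that their zeros have modulus at least $2$, and so that every subproduct has $\|\cdot\|_1\le1+\delta$ and a lag in $v$ of modulus at most one.

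Start from $P_0=M_0$. To pass from $M_k$ to $M_{k+1}$, multiply by these factors of $S_{k+1}$ one after another. If $L_{k+1}=2L_k$, multiply finally by $A_{k+1}/A_k=(1+z^{L_k})^2/4$; otherwise $A_{k+1}=A_k$. Split each factor into notches in $z$, ordered by Lemma 4. This defines the sequence $P_n$.

Consider any $P_n$ from $M_k$ up to, but excluding, $M_{k+1}$, and write $x=x_k$. By Lemma 4a),
$$P_n=M_k\Xi,\qquad\|\Xi\|_1\le1+\delta,\qquad|\ell(\Xi)|\le l_{k+1}+2L_k\le3\delta x.\tag{8}$$
Evaluating the series in (6) at $z=1$ gives $|\ell(V_k)-x|\le3\delta^3x$. Thus $|m_n-x|\le5\delta x$. By Lemma 4c), $r_{n+1}\ge1/(2\delta x)$, so $m_nr_{n+1}\ge8$.

The number of notches used up to $M_{k+1}$ is at most $C_1x$, where $C_1$ depends only on $\delta$ and $\eta$. Lemma 4c) then gives
$$W_{n+1}\le1+3C_1x\,\theta\ln(e/\theta).$$
Choose $\theta$ and then $x_0$ so that $C_0W_{n+1}\le\delta^3x$ and $m_n\ge8/\theta$ for all $n$. Lemma 3a) now provides a chain in which $\deg Z\le\delta^3x$.

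*Step 3: the norm.* The lag $\tau=\ell(ZP_n)$ satisfies $|\tau-x|\le6\delta x$. Put $\Phi=P_n(1+\tau h)$. By (7), (8) and the bounds on $A_k$,
$$\|\Phi\|_1\le(1+\delta)(1+49\delta+18\delta)\le1+70\delta,$$
$$\|h\Phi\|_1\le(1+\delta)\Big(\frac2{L_k}+\frac{4\tau}{L_k^2}\Big)\le\frac{20}{\delta^2x}.$$
Bernstein's inequality gives $|(Z-1)/h|\le\min\{\deg Z,\,2/|h|\}$ on the unit circle. Hence the mean square of $(Z-1)/h$ there is at most $2\deg Z$. By Parseval's identity and the Cauchy–Schwarz inequality, $\|(Z-1)/h\|_1\le2\deg Z$. Consequently
$$\|[ZP_n]\|_1=\Big\|\Phi+\frac{Z-1}h\,h\Phi\Big\|_1\le1+110\delta\le1+\varepsilon.$$
By convexity, $\|Y_i\|_1\le1+\varepsilon$ for all $i$.

Lemma 2 gives a) and $T_i=Y_i(\varphi)$. The $\mathcal H_\infty$ norm of $\varphi$ is one. If $b$ is Hurwitz, $\varphi$ has a nonnegative impulse response, so its peak-to-peak gain is also one. This proves b).

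*Step 4: disturbances.* We have $m_n\ge x/2\ge cn$. A product of consecutive notches ending with $Q_n$ consists of:

- complete factors $S_k$ and $A_{k+1}/A_k$, each of norm one;
- at most two subproducts of some $S_k$, each of norm at most $1+\delta$;
- at most two products as in Lemma 4b), with $L\le2(m_0+n)$.

Its norm is therefore at most $Cn^{12}$. The chain is tame by Lemma 3b), and Lemma 2 gives c). ∎

## IV. Damping of the zeros determines the growth exponent

The design above uses zeros very close to the imaginary axis. We now show that this cannot be avoided.

**Definition 3.** Let $0<\zeta\le1$. A design is *$\zeta$-damped* if there is $r_0>0$ such that, for all $i$ and $N$, every zero of $f_i$ with $|s|<r_0$ satisfies $|\operatorname{Re}s|\ge\zeta|s|$.

For a bounded design with a uniform margin, Lemma 1a) shows that it is equivalent to impose this condition on the zeros of $T_N$.

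**Theorem 2.** *Let $G$ satisfy (1), let $0<\zeta\le1$, and put*
$$\alpha(\zeta)=\min\Big\{\frac12,\ \frac2\pi\arcsin\zeta\Big\}.$$

a) *Every bounded $\zeta$-damped design with a uniform margin has $\|T_N\|_\infty\ge cN^{\alpha(\zeta)}$.*

b) *For every $\alpha'>\alpha(\zeta)$ there is a bounded $\zeta$-damped design with all closed-loop eigenvalues in $\Lambda$ and $\gamma_N\le CN^{\alpha'}$.*

Part b) is proved in Appendix D.

*Proof of a).* Let $\rho=1/(1-\alpha(\zeta))\in(1,2]$, so that $\arccos\zeta\le\pi/(2\rho)$. Write $\gamma=\|T_N\|_\infty\ge1$. We may assume that $N$ is large, $\gamma\le N$ and $r_0\le\min\{\sigma,1\}$, and that $b$ has no zero in $|s|<r_0$.

*Step 1: separating the slow zeros.* Let $s_k$ be the zeros of $T_N$ in $|s|<r_0$, and put $q(s)=\prod_k(1-s/s_k)$. The real rational function $T_N/q$ equals one at the origin. It has at most $CN$ zeros and poles, all of modulus at least $r_0$. Hence
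$$\big|\ln|T_N(\jmath\omega)|-\ln|q(\jmath\omega)|\big|\le CN\omega^2\qquad(|\omega|\le r_0/2).\tag{9}$$
For $|\omega|\ge r_0/2$, the Bernstein–Walsh inequality bounds $|q(\jmath\omega)|$ by $(4|\omega|/r_0)^{\deg q}$ times its maximum over $|\omega|\le r_0/2$. Thus, for all real $\omega$,
$$\ln|q(\jmath\omega)|\le\ln\gamma+CN\ln(1+\omega^2).\tag{10}$$

*Step 2: a Jensen-type inequality.* There is a probability measure $\mu$ on $\mathbb R$ such that
$$\int\ln|w-\jmath\omega|\,\mu(d\omega)=\frac1\rho\ln|w^\rho+1|\qquad(\operatorname{Re}w>0).\tag{11}$$
For $\rho=2$, take mass $1/2$ at each of $\pm1$. For $\rho<2$, consider $E(w)=1/(w+w^{1-\rho})$, the classical Laplace transform of a Mittag-Leffler function. It is analytic with positive real part in the right half-plane, continuous up to the boundary, and asymptotic to $1/w$ at infinity. The Poisson formula gives $E(w)=\int(w-\jmath\omega)^{-1}\mu(d\omega)$, where $\mu$ has density $\operatorname{Re}E(\jmath\omega)/\pi$ and total mass one. Integrating in $w$ and matching the constants at infinity gives (11).

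Put $w_k=|\operatorname{Re}s_k|+\jmath\operatorname{Im}s_k$. Then $|\arg w_k|\le\pi/(2\rho)$, so $(r/w_k)^\rho$ has nonnegative real part for every $r>0$. By (11),
$$\int\ln\Big|1-\frac{\jmath r\omega}{s_k}\Big|\,\mu(d\omega)=\frac1\rho\ln\Big|1+\Big(\frac r{w_k}\Big)^\rho\Big|\ge\ln^+\frac r{|s_k|}.$$
Formula (11) also gives $\int\ln(1+r^2\omega^2)\,\mu(d\omega)=\frac2\rho\ln(1+r^\rho)$. Integrating (10), taken at $r\omega$, we obtain
$$\sum_k\ln^+\frac r{|s_k|}\le\ln\gamma+CNr^\rho\qquad(r>0).\tag{12}$$
Applying (12) at $er$ shows that at most $\ln\gamma+CNr^\rho$ of the $s_k$ lie in $|s|\le r$.

*Step 3: very slow zeros must exist.* We have $|q(\jmath\omega)|^2\le\prod_k(1+\omega^2/|s_k|^2)$. Split the integral (2) at some $x\le r_0/2$ and at $\omega_1$. Then (9) and Lemma 1c) give
$$\frac{N\ln2}{\omega_1}\le\sum_k\min\Big\{\frac{\pi}{2|s_k|},\frac{x}{2|s_k|^2}\Big\}+CNx+\frac{\ln\gamma}x.\tag{13}$$
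Let $r_*=N^{-1/\rho}$. Sum over dyadic annuli and use the count of zeros from Step 2. The zeros with $|s_k|>r_*$ contribute to (13) at most
$$C\frac{\ln\gamma}{r_*}+CNx^{\rho-1}\ln\frac2x.$$
Fix $x$, independently of $N$, so small that the terms proportional to $N$ total at most half of the left side of (13). The terms containing $\ln\gamma$ are $o(N)$, because $\gamma\le N$ and $\rho>1$. It follows that
$$\sum_{|s_k|\le r_*}\frac1{|s_k|}\ge cN.$$
Finally, apply (12) with $r=2r_*$. A product of numbers that are all at least two is at least their sum, so
$$C\gamma\ge\prod_{|s_k|\le r_*}\frac{2r_*}{|s_k|}\ge\sum_{|s_k|\le r_*}\frac{2r_*}{|s_k|}\ge cN^{1-1/\rho}=cN^{\alpha(\zeta)}.\qquad∎$$

**Corollary 1.** *Suppose that a bounded design for (1) has a uniform margin and that $\|T_N\|_\infty$ is bounded. Then its front numerators have a sequence of zeros that tend to the origin with damping ratios tending to zero.*

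## V. Special cases and limitations

For the double integrator $G=1/s^2$ we have $\varphi=(s+1)^{-2}$ and $R=(s+1)^2/(s+2)^2$. The factors $s+2$ cancel in the characteristic polynomial (15) below, so Theorem 1 takes a simple form.

**Corollary 2.** *For $G=1/s^2$ and every $\varepsilon>0$, there is a bounded nearest-neighbor design with all closed-loop eigenvalues equal to $-1$. Its $\mathcal H_\infty$ and peak-to-peak gains from the leader to every follower are at most $1+\varepsilon$.*

The peak-to-peak bound applies to velocities and accelerations as well. For any minimum-phase vehicle (1) in a platoon that starts in equilibrium, no follower's peak acceleration exceeds $1+\varepsilon$ times that of the leader.

Such platoons also settle in linear time. The step response of $(1+s)^{-n}$ differs from one by at most $2^ne^{-t/2}$, and $\deg Y_i\le Ci$. Hence the step response of $T_i$ differs from one by at most $(1+\varepsilon)2^{Ci}e^{-t/2}$.

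There is no conflict with [5], where all front and rear couplings are scalar multiples of one transfer function. In that setting the front numerators have fixed zeros, whereas here the zeros approach the origin along the platoon.

Theorem 1 is an existence result for the nominal model. The orders and coefficients produced by the proof are large, and the individual controllers need not be open-loop stable. The closed-loop eigenvalues have high multiplicity, and we make no claim that the margin survives model errors of a fixed size. For disturbances acting on the followers we prove only the polynomial bound. Nor do we claim a uniform bound on the transient gap errors after a step in the leader's velocity.

## VI. Conclusion

For vehicles with two integrators and otherwise stable dynamics, nearest-neighbor sensing imposes no trade-off between the nominal stability margin and the amplification of the leader's motion. Bounded heterogeneous controllers can fix the poles and keep the norm below $1+\varepsilon$ for platoons of every length.

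Under a uniform margin, the best growth exponent is set by the damping of the slow controller zeros. It equals $1/2$ for damping ratios of at least $1/\sqrt2$ and decreases continuously to zero with the damping. The corresponding questions for three or more integrators are not settled here.

## Appendix A. Proof of Lemma 2

*The platoon equations.* Let $E_i=(\Delta_{i-1}+B_iF_{i+1}\Delta_{i+1})/\Delta_i$. Consider the system
$$\begin{aligned}E_iy_i-F_iy_{i-1}-B_iy_{i+1}&=\delta_i\qquad(i<N),\\ \Delta_{N-1}y_N-F_N\Delta_Ny_{N-1}&=\delta_N.\end{aligned}\tag{14}$$
Substitution shows that $y_i=Y_iy_0$ solves it when all $\delta_i=0$. The principal minor on the indices $i,\dots,N$ equals $\Delta_{i-1}$. This follows by backward induction from $E_i\Delta_i-B_iF_{i+1}\Delta_{i+1}=\Delta_{i-1}$. Thus the determinant of (14) is $\Delta_0=1$.

Divide each row by the value of its diagonal entry at $z=0$. This value is $\Delta_{i-1}(0)/\Delta_i(0)$ for $i<N$ and $\Delta_{N-1}(0)$ for $i=N$, so the determinant remains one. Denote the resulting diagonal, front and rear polynomials by $\hat E_i,\hat F_i,\hat B_i$.

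By condition 4, the last row and all $\hat F_i,\hat B_i$ have bounded coefficients. For $i<N$ the same condition bounds
$$\hat E_i\,\frac{\Delta_i}{\Delta_i(0)}=\frac{\Delta_{i-1}+B_iF_{i+1}\Delta_{i+1}}{\Delta_{i-1}(0)}.$$
The factor $\Delta_i/\Delta_i(0)$ is bounded and has constant term one. Since the degrees are bounded, $\hat E_i$ is bounded too. By condition 2,
$$D_i=(\hat E_i-\hat F_i-\hat B_i)/h^2$$
is a polynomial. It has bounded coefficients, and $D_i(0)=1$.

*The controllers.* Let $u_i=R(s)v_i$, where
$$D_i(z)v_i=z^{-1}\big(\hat F_i(z)e_i-\hat B_i(z)e_{i+1}\big).$$
If $z$ is read as a unit delay, this is a causal recursion. Realize it in observer form of a common order $n_0$, and replace each delay by a fixed minimal realization of $\varphi$. The resulting design is bounded. Because $GR=z/h^2$, the closed loop obeys the normalized system (14) with right-hand sides $D_ih^2Gd_i$. Hence $T_i=Y_i(\varphi)$.

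*The eigenvalues.* The closed loop interconnects $n_0N$ copies of $\varphi$ and $N$ cascades $GR$. Its characteristic polynomial is the product of the characteristic polynomials of these blocks and the return-difference determinant. The internal loops of the controllers contribute $\prod_iD_i$ to that determinant. The outer loops contribute the determinant of the normalized system divided by $\prod_ih^2D_i$. With $\chi_\varphi,\chi_R$ denoting the monic denominators of $\varphi,R$, we get
$$\chi=\chi_\varphi^{n_0N}\,(\chi_Ra)^N\Big(\frac s{1-\varphi}\Big)^{2N}.\tag{15}$$
The last factor vanishes only at poles of $\varphi$. Thus all eigenvalues lie in $\Lambda$.

*Disturbances.* Let $y_0=0$ in (14), and put $w_i=\Delta_{i-1}y_i-F_i\Delta_iy_{i-1}$. The system becomes
$$w_N=\delta_N,\qquad w_i=B_iw_{i+1}+\Delta_i\delta_i\quad(i<N),\qquad\frac{y_i}{\Delta_i}=F_i\frac{y_{i-1}}{\Delta_{i-1}}+\frac{w_i}{\Delta_{i-1}\Delta_i}.$$
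Remove from the unit circle all points within distance $N^{-3}$ of a zero of $\Delta_1\cdots\Delta_N$. The removed set has length $O(N^{-2})$. Each $\Delta_i$ is a product of boundedly many factors $(z-\xi)/(1-\xi)$, and on the remaining set each factor has modulus at least $N^{-3}/3$. For a tame chain, the recursions therefore bound all entries of the inverse matrix of (14) by $CN^C$ on this set.

These entries are polynomials of degree $O(N)$, since the determinant is one. By Bernstein's inequality, each retains half of its maximum modulus on an arc of length $c/N$. The bound therefore extends to the whole circle, and hence to the disk. Finally, $|\varphi|\le1$ in the right half-plane, $h^2G$ is stable, and the row normalizations are polynomially bounded. ∎

## Appendix B. Proof of Lemma 3

*Step 1: the polynomials $F_i$ and $\Delta_i$.* Let $J=z\big(\frac{1+z}2\big)^p$, where the absolute integer $p\ge24$ is fixed in Step 2. Put $\tau_0=0$ and $\tau_i=\ell(F_1\cdots F_i)$. Unless stated otherwise, we set
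$$\Delta_i=1+\tau_ih,\qquad g_i=\ell(F_i),$$
so that $Y_i=[F_1\cdots F_i]$.

Take $F_1=zP_0$, and then assign the notches in order. Call a notch *slow* if its frequency is below $\theta$, and *fast* otherwise. Cut each maximal run of fast notches into groups of $\lceil1/\theta\rceil$; the last group may be shorter. Each group goes to one vehicle. Its $F_i$ is the product of the group times $z$ or $z^2$, chosen so that $|g_i|\ge1/2$.

For a slow notch $Q$ of frequency $r$, let $\nu=\lceil\log_2r^{-2}\rceil$. Let $\tilde Q$ be $Q$ or $Q\cdot(1+z)/2$, chosen so that $|\ell(\tilde Q)|\ge1/4$. Then $2^{\nu-2}\le\tilde Q(0)\le2^{\nu+1}$. This notch goes to a *block* of $3\nu+1$ vehicles, in three parts.

(i) The first $\nu$ vehicles have $F_i=J$.

(ii) The next $\nu$ vehicles have $F_i=z(1+(1-2^{-t})h)$ for $t=1,\dots,\nu$. For them $g_i=2^{-t}$.

(iii) The last $\nu+1$ vehicles are labeled $t=0,\dots,\nu$. Let $\tau^-$ be the value of $\tau_i$ at the end of part (ii). Put
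$$\tau^+=\tau^-+\ell(\tilde Q),\qquad\Delta^\pm=1+\tau^\pm h,\qquad\lambda_{-1}=0,\qquad\lambda_t=2^{t-\nu}\quad(t\ge0),$$
$$\Delta^{(t)}=(1-\lambda_t)\Delta^-+\lambda_t\tilde Q\Delta^+.$$
For $t<\nu$, take $F_i=1-h^2$ and $\Delta_i=\Delta^{(t)}$; we call these the *transition vehicles*. For $t=\nu$, take $F_i=(1-h^2)\tilde Q$ and $\Delta_i=\Delta^+$. Throughout part (iii), put $g_i=(\lambda_t-\lambda_{t-1})\ell(\tilde Q)$.

Each product $F_1\cdots F_i$ has the form $ZP_n$, where $Z$ collects the auxiliary factors. Each auxiliary factor has only real zeros, and its lag lies between zero and its degree. By (3) and (4), $\tau_i\ge m_n\ge24$ and $\tau^+\le2\tau^-$.

On the unit circle $\operatorname{Re}h=|h|^2/2$, which gives
$$|J|\le e^{-p|h|^2/8},\qquad|z(1+uh)|\le e^{|h|^2}\quad(0\le u\le1).\tag{16}$$
Since $1-h^2=z(1+h)$ and $p\ge24$, part (i) compensates for the auxiliary factors in parts (ii) and (iii). Thus $\|Z\|_\infty=1$.

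A group adds at most two to $\deg Z$, and a block adds $O(\ln(1/r))$. The first $n$ notches meet at most $W_n$ groups. Hence $\deg Z\le C_0W_{n+1}$.

Because $\ell(1-h^2)=0$, a transition vehicle has
$$Y_i=(1-\lambda_t)[ZP_n]+\lambda_t[Z(\tilde Q/Q)P_{n+1}].$$
This proves conditions 1 and 2 for $F_i$ and $\Delta_i$, as well as the description of $Y_i$ in a).

*Step 2: the polynomials $B_i$.* First let $i$ be a transition vehicle. By (3), $\|\Delta_i\|_1\le16\Delta_i(0)$. Since $r<1/3$, we have $\tilde Q(2)\ge\tilde Q(0)/4$. Also $-\Delta^\pm(2)\ge\Delta^\pm(0)/2$, and therefore $|\Delta_i(2)|\ge\Delta_i(0)/8$.

It follows that $h\Delta_i/\Delta_i(0)$ has an inverse $\Theta$ modulo $z^2(2-z)$, of degree at most two and with absolutely bounded coefficients. As $1-h^2=z(2-z)$, the quotient
$$K_i=\frac{1-\Theta h\Delta_i/\Delta_i(0)}{1-h^2}$$
is a polynomial with absolutely bounded degree and coefficients. It satisfies
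$$K_i(0)=0,\qquad K_i(1)=1,\qquad K_i\cdot(1-h^2)\equiv1\pmod{\Delta_i}.$$
Set $B_i=(g_i/g_{i+1})K_i$. Since $\Delta^{(t)}$ is affine in $\lambda_t$,
$$\Delta^{(t-1)}+\frac{g_i}{g_{i+1}}\Delta^{(t+1)}=\Big(1+\frac{g_i}{g_{i+1}}\Big)\Delta^{(t)}.$$
Together with $F_{i+1}\Delta_{i+1}=(1-h^2)\Delta^{(t+1)}$, this gives condition 3.

On the unit circle, $|K_i|^2$ is an even trigonometric polynomial equal to one at $z=1$. Hence $|K_i|\le e^{C_2|h|^2}$ there, with $C_2$ absolute and independent of $p$. We fix $p\ge\max\{24,8C_2\}$.

For every other vehicle, $\Delta_i$ has the single zero $z_i=1+1/\tau_i$. Direct substitution gives
$$\Delta_{i-1}(z_i)=g_i/\tau_i,\qquad\Delta_{i+1}(z_i)=-\pi_i\,g_{i+1}/\tau_i,$$
where $\pi_i=\tilde Q(z_i)$ if vehicle $i+1$ starts a part (iii), and $\pi_i=1$ otherwise. Condition 3 thus holds with
$$B_i=\frac{g_i}{g_{i+1}\kappa_i}J,\qquad\kappa_i=\pi_iJ(z_i)F_{i+1}(z_i).$$

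Let $\mathcal N_i$ index the notches that occur in $\pi_iF_{i+1}$. There are at most $\lceil1/\theta\rceil$ of them, and each has $|\ell(Q_n)|\le\tau_i/4$ by (3) and (4). The auxiliary factors in $\kappa_i$ have product at least $(1+\tau_i^{-1})(1-\tau_i^{-2})\ge1$. The last inequality in (3) now gives
$$\kappa_i\ge\exp\Big(-\frac2{\tau_i}\sum_{n\in\mathcal N_i}|\ell(Q_n)|\Big)\ge c.\tag{17}$$

*Step 3: condition 4.* The first inequality was shown above for transition vehicles, and it is clear for linear $\Delta_i$.

Suppose that $i$ is not the last vehicle of a block. Then $\|F_i\|_1$ is bounded. The ratio $|g_i/g_{i+1}|$ is also bounded; between parts (ii) and (iii) it equals $1/|\ell(\tilde Q)|\le4$. By Step 2, $\|B_i\|_1$ is bounded. The ratio $\Delta_i(0)/\Delta_{i-1}(0)$ is at most $5$ for transition vehicles. For the others it is bounded because $\tau_i\le\tau_{i-1}+C$.

For the last vehicle of a block, $|g_i/g_{i+1}|\le|\ell(\tilde Q)|\le C\tilde Q(0)$. Hence $\|F_i\|_1+\|B_i\|_1\le C\tilde Q(0)$. On the other hand,
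$$\tilde Q(0)\Delta_i(0)=\Delta^{(\nu)}(0)\le2\Delta_{i-1}(0).$$
This proves condition 4 and completes a).

*Step 4: tameness.* Only $O(i)$ notches are involved up to vehicle $i+1$. By (3), $m_n\le m_0+n$, and by (4), $1/r_{n+1}\le m_n$. Hence $2^\nu$, $\tau_k$, $\|\Delta_k\|_1$ and $|g_k|^{\pm1}$ are polynomially bounded in $i$ for $k\le i+1$.

A product $F_k\cdots F_i$ is a quotient of two $P_n$, possibly times $P_0$, times auxiliary factors. By (16), the auxiliary factors of a complete block have a product of modulus at most one. There are at most two incomplete blocks, and each contributes at most $e^{C\nu}$. This gives a polynomial bound.

In $B_k\cdots B_i$, the factors $J$ and $K_i$ are bounded in the same way, by the choice of $p$. The ratios of the $g$'s telescope to $g_k/g_{i+1}$. It remains to bound the product of the $\kappa^{-1}$.

Each notch belongs to exactly one set $\mathcal N_k$. If $n\in\mathcal N_k$, then $\tau_k\ge m_{n'}$ for some $n'\ge n-\lceil1/\theta\rceil$, so $\tau_k\ge cn$. Since $\ell(Q)\le1$,
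$$\sum_{n'\le n}|\ell(Q_{n'})|\le\sum_{n'\le n}(2-\ell(Q_{n'}))\le2n+m_0.$$
Summation by parts gives $\sum_{n\le Ci}|\ell(Q_n)|/n\le C\ln(2i)$. By (17), the product of the $\kappa^{-1}$ is polynomially bounded. This proves b).

*Step 5: the zeros of $Y_N$.* If $N$ is a transition vehicle, use $F_i=J$ and linear $\Delta_i$ from the start of its block onward. Define $B_i$ as in Step 2. At most $3\nu$ of the polynomials $F_1,\dots,F_N$ change, so the estimates of Steps 1–3 persist for $i\leq N$ after an absolute increase of $C_0$. The bounds of Definition 2 hold for all $i$, uniformly in $N$. Now $\Delta_N$ is linear in every case, and the auxiliary factors have only real zeros. This proves c). ∎

## Appendix C. Proof of Lemma 4

Suppose a notch $Q$ has zeros $\varrho e^{\pm\jmath\beta}$, with angle $\beta\in[0,\pi]$. Its frequency satisfies
$$r^2=(\varrho-1)^2+4\varrho\sin^2\tfrac\beta2\ge(\varrho+1)^2\sin^2\tfrac\beta2.$$
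By (3),
$$r\ge\frac{2\beta}\pi,\qquad\|Q\|_1\le\min\Big\{\frac\pi\beta,\ \frac{\varrho+1}{\varrho-1}\Big\}^2.\tag{18}$$

The polynomial $Q(v^2)$ is the product of two notches in $v$ with radius $\sqrt\varrho$. The *first child* has angle $\pi-\beta/2$, so its coefficients are nonnegative and its norm is one. The *second child* has angle $\beta/2$. Repeated splitting of $Q(z^L)$ gives a binary tree whose nodes at depth $t$ are notches in $z^{L/2^t}$. Order the leaves by always visiting the first child first.

a) A proper initial product is a product of first children at distinct depths $t\ge1$. Its coefficients are nonnegative. Its degree, and hence its lag, is less than $\sum_{t\ge1}2L/2^t=2L$.

b) If $|\xi|\ge2$, every node has radius at least $2^{1/L}\ge1+1/(2L)$. If $\xi=-1$, every node has angle at least $\pi/L$. In both cases (18) bounds the norm of every node by $25L^2$.

Write a run of consecutive leaves as the product of the maximal nodes it contains. Unless the run is the whole tree, only the second children among these nodes can have norm above one. The sibling of each such node contains the leaf just before the run. These siblings therefore lie on one path, at depths $t_1<t_2<\cdots$.

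The node at depth $t_{k+1}$ descends from the first child at depth $t_k$, whose angle is at least $\pi/2$. An angle at most halves in each generation. By (18), the norm of this node is at most $4\cdot4^{t_{k+1}-t_k}\le16^{t_{k+1}-t_k}$. The whole product thus has norm at most $25L^2\cdot L^4$.

c) The bounds on the radius and the angle in b) give $r\ge1/(2L)$. The $L$th roots of $\xi$ are equally spaced, so the $k$th smallest angle is at least $(k-1)\pi/L$. With (18), the $k$th smallest frequency is at least $k/(2L)$. The sum in question is therefore at most
$$\int_0^{2L\theta}\ln\frac{2L}u\,du=2L\theta\ln\frac e\theta.\qquad∎$$

## Appendix D. Proof of Theorem 2b)

We use Lemma 3 with $\theta=1/3$ and $P_0=z^{24}$. Let $w=(1-z)/(1+z)$. On the unit circle, $w=\jmath\omega$ with $\omega$ real, and $|h|\le2\min\{1,|\omega|\}$. The notch $Q^\circ=(1+z)^2/4=(1+w)^{-2}$ has lag one.

If $\zeta\ge1/\sqrt2$, take $Q_n=Q^\circ$ for all $n$. Then (4) holds, $\|P_n\|_\infty=1$, $\|hP_n\|_\infty\le C/\sqrt{n+1}$ and $\ell(ZP_n)\le C(n+1)$. Hence $\|Y_i\|_\infty\le C\sqrt i$, and all zeros of $Y_N$ are real.

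Now let $\zeta<1/\sqrt2$. Choose $\vartheta\in(\pi/4,\arccos\zeta)$ and $\rho\in(\pi/(2\vartheta),2)$ with $1-1/\rho\le\alpha'$. For $M=1,2,4,\dots$, *stage $M$* consists of $\Gamma M$ copies of $Q^\circ$, followed by the notches
$$\frac{1+2(w/t_k)\cos\vartheta+(w/t_k)^2}{(1+w)^2},\qquad t_k=(k/M)^{1/\rho},\qquad k=M,M-1,\dots,1.\tag{19}$$
Here $\Gamma$ is a large integer.

The $k$th notch in (19) has frequency at least $t_k\ge1/M$. Also $\sum_k1/t_k\le CM$ and $\sum_k\ln(1/t_k)\le M$. For large $\Gamma$, (3) shows that $m_n\ge24+8M$ while the notches (19) are being added. Thus (4) holds, and $\ell(ZP_n)\le CM$ throughout stage $M$.

On the unit circle, the logarithm of the modulus of (19) is
$$\psi(|\omega|/t_k)-\ln(1+\omega^2),\qquad\psi(t)=\ln|1+e^{2\jmath\vartheta}t^2|.$$
The function $\psi$ first decreases from zero and then increases to infinity, and $|\psi(t)|\le Ct^2$. Hence
$$\Psi(x)=\sum_{k\ge1}\psi\big((x/k)^{1/\rho}\big)$$
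is locally bounded and is nonpositive for small $x$. Comparing this sum with the integral of its piecewise monotone summand gives
$$\lim_{x\to\infty}\frac{\Psi(x)}x=\rho\int_0^\infty\frac{\psi(t)}{t^{\rho+1}}\,dt=\frac{\pi\cos(\rho\vartheta)}{\sin(\pi\rho/2)}<0.\tag{20}$$

Let $\Sigma_M$ be the product of all factors of stage $M$. For $|\omega|\le1$, the terms with $k>M$ in $\Psi(M|\omega|^\rho)$ total at most $CM\omega^2$ in modulus. For $|\omega|\ge1$, we have $\sum_{k\le M}\psi(|\omega|/t_k)\le M\ln(1+\omega^2)+2M$. For large $\Gamma$ it follows that
$$\ln|\Sigma_M|\le\Psi(M|\omega|^\rho)\quad(|\omega|\le1),\qquad\ln|\Sigma_M|\le-M\quad(|\omega|\ge1).$$
By (20),
$$|\Sigma_M|\le Ce^{-cM\min\{1,|\omega|\}^\rho}.$$
Moreover, $|\Sigma_M|>1$ requires $M|\omega|^\rho$ to lie in a fixed compact subset of $(0,\infty)$. At each $\omega$ this happens for only boundedly many stages.

Within a stage, the factors of modulus at most one precede those of modulus above one. An initial part of stage $M$ therefore has modulus at most $\max\{1,|\Sigma_M|\}$. Using the decay of the preceding complete stage, we obtain throughout stage $M$
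$$|P_n|\le Ce^{-cM\min\{1,|\omega|\}^\rho},\qquad\|hP_n\|_\infty\le CM^{-1/\rho}.$$
Since $M\le C(n+1)\le Ci$, this gives $\|Y_i\|_\infty\le Ci^{1-1/\rho}\le Ci^{\alpha'}$.

In both cases, use for each $N$ the chain from Lemma 3c) and apply Lemma 2. The design is bounded, its eigenvalues lie in $\Lambda$, and $\gamma_N\le CN^{\alpha'}$. In the variable $w$, each zero of $Y_N$ is real or, in the second case, lies at angle $\vartheta<\arccos\zeta$ from the real axis. Near $s=0$, the map $w=(1-\varphi)/(1+\varphi)$ is conformal and preserves the real axis. Hence the zeros of $T_N$ in a sufficiently small fixed disk satisfy $|\operatorname{Re}s|\ge\zeta|s|$, and the design is $\zeta$-damped. ∎

## References

[1] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, pp. 1835–1842, 2004.

[2] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Autom. Control*, vol. 54, no. 9, pp. 2100–2113, 2009.

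[3] H. Hao and P. Barooah, "On achieving size-independent stability margin of vehicular lattice formations with distributed control," arXiv:1108.1844.

[4] F. M. Tangerman, J. J. P. Veerman, and B. D. Stošić, "Asymmetric decentralized flocks," *IEEE Trans. Autom. Control*, vol. 57, no. 11, 2012.

[5] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon," *IEEE Trans. Autom. Control*, vol. 60, no. 8, pp. 2248–2253, 2015; arXiv:1409.4605.

[6] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry," arXiv:1410.3943.

[7] I. Herman, S. Knorn, and A. Ahlén, "Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling," arXiv:1604.00868.

[8] K. Yamamoto and M. C. Smith, "Bounded disturbance amplification for mass chains with passive interconnection," *IEEE Trans. Autom. Control*, vol. 61, no. 6, 2016.

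[9] A. Farnam and A. Sarlette, "String stability towards leader thanks to asymmetric bidirectional controller," arXiv:1603.05498.

[10] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271.

[11] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," in *Proc. IEEE Conf. Decision and Control*, 2023.

[12] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226.

[13] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

[14] R. H. Middleton, "Trade-offs in linear control system design," *Automatica*, vol. 27, no. 2, pp. 281–292, 1991.

[15] D. Martinec, I. Herman, Z. Hurák, and M. Šebek, "Wave-absorbing vehicular platoon controller," *Eur. J. Control*, vol. 20, pp. 237–248, 2014.

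[16] V. I. Lebedev and S. A. Finogenov, "Ordering of the iterative parameters in the cyclical Chebyshev iterative method," *USSR Comput. Math. Math. Phys.*, vol. 11, 1971.

[17] R. W. Barnard, W. Dayawansa, K. Pearce, and D. Weinberg, "Polynomials with nonnegative coefficients," *Proc. Amer. Math. Soc.*, vol. 113, 1991.
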